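# Structured Sparsity beyond Flows and Entropies: A Polynomial Gap Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sums of $\ell_\infty$-norms over overlapping groups are the simplest of the norms associated with nondecreasing submodular functions. Richer examples come from network flows, matrix ranks, spectral functions and entropies. We ask whether any such construction approximates every submodular norm within a constant or polylogarithmic factor, with no limit on the size of the network, matrix or probability space. We prove a dichotomy. A family of submodular functions that is closed under nonnegative combinations and under tying variables is either dense, or misses some matroid rank function on $p$ elements by a factor $p^c$, with $c>0$. One sequence of matroids serves for all families. In particular, some submodular functions are polynomially far from every entropy function, and some information inequalities do not follow from Shannon's inequalities even after being weakened by a polynomial factor.

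**Keywords:** structured sparsity, submodular functions, network flows, information inequalities.

## 1 Introduction

Structured sparse methods express prior knowledge about the support of a vector through the choice of a norm. A standard choice is a weighted sum of $\ell_\infty$-norms over overlapping groups. Mairal, Jenatton, Obozinski and Bach [1] showed that its proximal operator and dual norm can be computed by flow algorithms on a bipartite graph of groups and variables.

Bach [2] placed these norms in a larger class, indexed by nondecreasing submodular functions. Its concrete members come from a few constructions: groups, ranks and spectra of submatrices, entropies, and cuts in networks with auxiliary vertices, for which flow algorithms still apply [3]. None of them represents every submodular function exactly [4, 5]. It is then natural to ask whether one of them represents every submodular norm approximately. Counting arguments rule this out for models of polynomial size [6, 7]. They do not apply to matrices of unbounded dimension or to random variables on unbounded alphabets.

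Our results are as follows.

- For a family closed under nonnegative combinations and tying of variables, any failure of density, however small, implies a polynomial failure of approximation (Theorem 1).
- Entropies, spectral functions, ranks over all fields and flows in all networks, even added together, miss some submodular norms by a factor $p^c$ (Corollary 1). We know of no earlier unbounded lower bound for entropies.
- Shannon's inequalities do not prove all linear information inequalities, even up to a factor $p^c$ (Corollary 2).
- The bipartite graphs of [1] are polynomially weaker than general networks, which are polynomially weaker than matrix ranks (Proposition 3).

## 2 Submodular Sparse Models

A *polymatroid* on a finite set $V$ is a nondecreasing submodular function $F:2^V\to\mathbb R_+$ with $F(\emptyset)=0$. If $F$ is positive on singletons, then

$$\Omega_F(\mathbf w)=\int_0^\infty F(\{j:|\mathbf w_j|>r\})\,dr \tag{1}$$

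is a norm, and $\Omega_F(\mathbf 1_A)=F(A)$ [2]. The norm $\sum_g\eta_g\|\mathbf w_g\|_\infty$ of [1] corresponds to the *group function* $F(A)=\sum_{g:\,g\cap A\ne\emptyset}\eta_g$.

The *distortion* $D(F,H)$ is the smallest $K$ such that $\lambda H\le F\le K\lambda H$ for some $\lambda>0$, and is infinite if there is none. We define the distortion of two norms in the same way. By Eq. (1), $D(\Omega_F,\Omega_H)=D(F,H)$.

### 2.1 Stable Families

A family $\mathcal F$ assigns to each finite set $V$ a set $\mathcal F(V)$ of polymatroids on $V$. We call it *stable* if the following hold.

1. Each $\mathcal F(V)$ is a convex cone containing $0$.
2. If $H\in\mathcal F(V)$ and $(V_y)_{y\in E}$ are pairwise disjoint, possibly empty, subsets of $V$, then $A\mapsto H(\bigcup_{y\in A}V_y)$ belongs to $\mathcal F(E)$.

We call the second operation *tying*. For the norm, it amounts to giving the variables of each $V_y$ a common value and setting the others to zero. The family is *dense* if every polymatroid on every $V$ is a limit of members of $\mathcal F(V)$.

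### 2.2 Earlier Work

Every polymatroid on $p$ elements is within distortion $O(\sqrt p\log p)$ of a group function [7, 8]. A lower bound $\Omega(p^{1/3}/\log^2p)$ for group functions follows from the matroids of Balcan and Harvey [6] and the existence of short sketches of group functions [7, 9].

For entropies, the inequality of Zhang and Yeung [5] gives the lower bound $34/33$. Blasiak, Kleinberg and Lubetzky [10] amplify small gaps between linear programs for index coding into polynomial ones. Their programs contain exact decoding constraints, which a multiplicative approximation does not preserve.

The usual way to amplify a multiplicative gap is to take tensor powers. This works for matroids represented by matrices, but their rank functions are already multiples of entropy functions. General matroids need not have tensor products, and the Vámos matroid, which violates the inequality of [5], is a counterexample [11].

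## 3 A Gap Amplification Theorem

**Theorem 1 (Dense or polynomially far).** *There is a sequence $(F_p)_{p\ge1}$, where $F_p$ is the rank function of a loopless matroid on $\{1,\dots,p\}$, with the following property. For every stable family $\mathcal F$ that is not dense, there is $c>0$ such that, for all large $p$,*

$$D(F_p,H)\ge p^{c}\qquad\text{for every }H\in\mathcal F(\{1,\dots,p\}).$$

The construction chains $d$ layers of copies of one inequality that holds in $\mathcal F$ and fails for a matroid. We connect the copies along a graph without short cycles. The chained inequality remains valid in $\mathcal F$, while the absence of short cycles lets us glue copies of the matroid into a polymatroid. Proofs are in Appendices A and B.

For a loopless matroid $M$ on $E\neq\emptyset$ with rank function $\rho$, let $(I_a)_{a\in\mathcal A}$ list the nonempty independent sets and $(S_b)_{b\in\mathcal B}$ the nonempty subsets of $E$. We treat $\mathcal A$ and $\mathcal B$ as disjoint alphabets and put $\Delta=|\mathcal A|+|\mathcal B|$.

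**Lemma 1 (A violated inequality).** *If $\mathcal F$ is stable and not dense, there are such a matroid $M$ and coefficients $\alpha_a,\beta_b\ge0$ for which*

$$\sum_a\alpha_aH(I_a)\le\sum_b\beta_bH(S_b)\quad\text{for all }H\in\mathcal F(E),\qquad \gamma:=\frac{\sum_a\alpha_a|I_a|}{\sum_b\beta_b\,\rho(S_b)}\in(1,\infty). \tag{2}$$

The construction depends only on $M$, a rational number $\theta>1$ and an integer $d\ge1$.

### 3.1 Graph Model

Let $\Gamma$ be a finite group with an element $\sigma_z$ for each letter $z\in\mathcal A\cup\mathcal B$.

(i) A *link* of level $i\in\{0,\dots,d\}$ is a pair $(\omega,x)$ with $\omega\in\mathcal B^i\times\mathcal A^{d-i}$ and $x\in\Gamma$.

(ii) A *node* of level $i\in\{1,\dots,d\}$ is a pair $(\omega,x)$ with $\omega\in\mathcal B^{i-1}\times\{*\}\times\mathcal A^{d-i}$ and $x\in\Gamma$.

(iii) For each letter $z$, the node $v=(\omega,x)$ is incident to the link $v[z]$ obtained by replacing $*$ with $z$ and $x$ with $x\sigma_z$.

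We write $i(\cdot)$ for the level. A link of level $i\ge1$ equals $v[b]$ for exactly one node $v$ and one $b\in\mathcal B$, and this *lower node* has level $i$. A link of level $i<d$ equals $v'[a]$ for exactly one node $v'$ and one $a\in\mathcal A$, and this *upper node* has level $i+1$. Links of levels $1,\dots,d-1$ are called *internal*. They are the edges of a graph $G$ on the nodes, with degrees at most $\Delta$.

The next lemma is the argument of Margulis [12].

**Lemma 2 (Large girth).** *For every $\ell\ge1$, one can choose $\Gamma$ and $(\sigma_z)$ so that $G$ has no cycle of length at most $2\ell$ and $|\Gamma|\le C_1^\ell$, where $C_1$ depends only on $\Delta$.*

For a set $U$ of nodes, define the weighted Euler characteristic

$$\chi(U)=\sum_{v\in U}\theta^{i(v)}-\sum_{e\text{ edge of }G[U]}\theta^{i(e)}.$$

**Lemma 3 (Positivity on small sets).** *There are $\kappa\in(0,1)$ and $C_0\ge1$, depending only on $\Delta$ and $\theta$, with the following property. If $G$ has no cycle of length at most $2\ell$ and $|U|\le\theta^{\ell/4}$, then $\chi(U)\ge|U|^\kappa/C_0$.*

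We set

$$R=|E|^d,\qquad N=\lceil(C_0R)^{1/\kappa}\rceil+\Delta^d,\qquad \ell=\lceil4\log(2N)/\log\theta\rceil,$$

and choose $\Gamma$ by Lemma 2. Lemma 3 then applies to every set of at most $2N$ nodes. For fixed $M$ and $\theta$ we have $\ell=O(d)$, so $G$ has size $e^{O(d)}$.

### 3.2 Construction of the Polymatroid

To a node or link with word $\omega$ we attach a weight and a set of tuples,

$$\eta=\prod_{b\text{ in }\omega}\theta\rho(S_b),\qquad T=\prod_{a\text{ in }\omega}I_a .$$

Both products run over letter occurrences. The second is Cartesian, in the order of the letters, and consists of the empty tuple if there is no factor. Thus

$$\eta(v[a])=\eta(v),\quad \eta(v[b])=\theta\rho(S_b)\eta(v),\quad T(v[a])=I_a\times T(v),\quad T(v[b])=T(v).$$

A *token* is a pair $(e,\tau)$, where $e$ is a link and $\tau\in T(e)$. The set $V$ of *variables* consists of the tokens on links of level $0$.

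A node $v$ carries one copy of $M$ for each $\tau\in T(v)$. In this copy, the token $(v[a],(y,\tau))$ stands for the element $y$, and the token $(v[b],\tau)$ stands for the set $S_b$. For a set $Y$ of tokens, we accordingly let

$$Y_{v,\tau}=\{y:(v[a],(y,\tau))\in Y\text{ for some }a\}\ \cup\bigcup_{b:\,(v[b],\tau)\in Y}S_b .$$

With $n_e(Y)$ the number of tokens of $Y$ on the link $e$, define

$$f_v(Y)=\theta\,\eta(v)\sum_{\tau\in T(v)}\rho(Y_{v,\tau}),\qquad \delta(Y)=\sum_vf_v(Y)-\sum_{e\text{ internal}}\eta(e)\,n_e(Y). \tag{3}$$

Each $f_v$ is a polymatroid on the tokens and each $n_e$ is additive, so $\delta$ is submodular. It may be negative on large sets, and we therefore use it only on small ones. Let $\operatorname{supp}Y$ be the set of nodes incident to a link $e$ with $n_e(Y)>0$. For $A\subseteq V$, put

$$F(A)=\min\Big(R,\ \min\{\delta(Y):Y\supseteq A,\ |\operatorname{supp}Y|\le2N\}\Big), \tag{4}$$

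where an empty minimum is $+\infty$. Minimizing a submodular function over supersets is classical and underlies Hrushovski's construction [13]. Restricting to small sets and truncating is an idea of Balcan and Harvey [6].

The *children* of the token $(v[b],\tau)$ are the tokens $(v[a],(y,\tau))$ with $a\in\mathcal A$ and $y\in I_a\cap S_b$. A token counts as its own descendant. For a link $e$, let $V_e$ be the set of variables that descend from a token on $e$.

**Proposition 1 (Values of $F$).** *The function $F$ is a polymatroid on $V$. If $e$ has level $0$, then $F(V_e)\ge|T(e)|/C_0$. If $e$ has level $d$, then $F(V_e)\le\eta(e)$.*

### 3.3 Computation of the Gap

Take coefficients as in Eq. (2). For a node or link, let $\pi$ be the product of the $\alpha_a$ and $\beta_b$ over the letters of its word. For a set function $H$ on $V$, let

$$L_i(H)=\sum_{e\text{ of level }i}\pi(e)\,H(V_e).$$

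**Proposition 2 (The chained inequality).** *If $\mathcal F$ is stable and satisfies Eq. (2), then $L_0(H)\le L_d(H)$ for all $H\in\mathcal F(V)$.*

Summing the bounds of Proposition 1 over words and over $\Gamma$ gives

$$L_0(F)\ge\frac{|\Gamma|}{C_0}\Big(\sum_a\alpha_a|I_a|\Big)^d,\qquad L_d(F)\le|\Gamma|\Big(\theta\sum_b\beta_b\rho(S_b)\Big)^d. \tag{5}$$

If $H\in\mathcal F(V)$ and $H\le F\le KH$, then $L_0(F)\le KL_0(H)\le KL_d(H)\le KL_d(F)$. Hence

$$D(F,H)\ge(\gamma/\theta)^d/C_0\qquad\text{for all }H\in\mathcal F(V). \tag{6}$$

For $\theta<\gamma$ this grows exponentially in $d$, while $|V|=e^{O(d)}$. Appendix B.3 derives Theorem 1 from Eq. (6).

## 4 Applications

### 4.1 Entropies, Spectra, Ranks and Flows

Let $\mathcal Z$ be the family of polymatroids $H$ such that every function $h$ on $\{1,2,3,4\}$ obtained from $H$ by tying satisfies the Zhang–Yeung inequality

$$\begin{aligned}&h(1)+2h(3)+2h(4)+h(12)+4h(134)+h(234)\\&\qquad\le3h(34)+3h(13)+3h(14)+h(23)+h(24).\end{aligned} \tag{7}$$

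This family is stable and closed. It is not dense. Indeed, the Vámos polymatroid has value $2$ on singletons, $3$ on pairs other than $12$, and $4$ on the remaining nonempty sets. For it, the two sides of Eq. (7) are $34$ and $33$.

Consider a directed network with source $s$ and sink $t$, whose other vertices include $V$. Let $C(A)$ be the minimum capacity of an $(s,t)$-cut whose source side meets $V$ exactly in $A$. A polymatroid of the form $C(A)-C(\emptyset)$ is a *network function*. Group functions are the case with infinite arcs $j\to g$ for $j\in g$ and arcs $g\to t$ of capacity $\eta_g$, which is the graph of [1] with its arcs reversed.

**Lemma 4 (Members of $\mathcal Z$).** *The family $\mathcal Z$ contains:*

1. *entropy functions $A\mapsto\mathsf H(X_A)$ of random variables on finite alphabets;*
2. *rank functions $A\mapsto\dim\sum_{j\in A}W_j$ of subspaces over any field, and rank functions of algebraic matroids;*
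3. *the functions $A\mapsto\log\det(I+Q_{AA})$ and $A\mapsto\operatorname{tr}(Q_{AA}^{\,q})$, for $Q\succeq0$ and $0<q<1$;*
4. *network functions.*

**Corollary 1 (No universal model).** *There is an absolute constant $c>0$ such that, for all large $p$, $D(F_p,H)\ge p^c$ whenever $H$ is a limit of nonnegative combinations of the functions in Lemma 4. Moreover, $D(\Omega_{F_p},\Omega)\ge p^c$ for every norm $\Omega$ such that $A\mapsto\Omega(\mathbf 1_A)$ is such a limit.*

This follows from Theorem 1 applied to $\mathcal Z$. It also covers weighted sums of $\ell_q$-norms over overlapping groups. On indicator vectors these are nonnegative combinations of functions $\min(\sum_{j\in A}\mu_j,1)$ with $\mu\ge0$, which are network functions.

The gap is visible in the proximal problem. The proximal operator of $\lambda\Omega$ vanishes at $\mathbf u$ exactly when $\lambda\ge\Omega^*(\mathbf u)$, and duality preserves distortion. There are therefore two inputs that have the same threshold for $\Omega_{F_p}$, while their thresholds for $\Omega$ differ by a factor of at least $p^c$.

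### 4.2 Information Inequalities

A linear inequality follows from Shannon's inequalities exactly when it holds for all polymatroids. Proposition 2 for $\mathcal Z$ and Eq. (5) thus give the following statement.

**Corollary 2 (Shannon's inequalities are not approximately complete).** *There is $c>0$ such that, for all large $p$, some inequality*

$$\sum_A\mu_A\,\mathsf H(X_A)\le\sum_A\nu_A\,\mathsf H(X_A),\qquad\mu,\nu\ge0,$$

*holds for all random variables $X_1,\dots,X_p$ on finite alphabets, but does not follow from Shannon's inequalities even when its right-hand side is multiplied by $p^c$.*

### 4.3 Groups, Networks and Ranks

Ordinary tensor powers suffice to separate the smaller families.

**Proposition 3 (Intermediate gaps).**

1. *For $p=3^d$, there is a network function, given by a network with $O(p\log p)$ vertices, whose distortion from every group function is at least $p^{0.013}/9$.*
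2. *There is $c>0$ such that, for $p=7^d$, the rank function of some binary matroid has distortion at least $p^c$ from every network function.*

## 5 Conclusion

Overlapping groups, general networks, entropies and submodular functions form a hierarchy in which each step costs a polynomial factor. The last gap comes from a general principle: a stable family is either dense or polynomially far from dense. For any non-dense stable family that contains the group functions, the worst-case distortion therefore lies between two positive powers of $p$.

The exponent produced by our proof is very small, and we have not determined the true exponent for entropies. The matroids $F_p$ are defined deterministically, but we do not give a polynomial-time algorithm for their rank functions.

## Appendix A. Properties of the Graph

**Proof of Lemma 2.** The group $SL_2(\mathbb Z)$ contains free subgroups of every finite rank. Choose matrices $g_z$, one per letter, that freely generate one. Let the integer $B\ge2$ bound the absolute row sums of all $g_z^{\pm1}$. A nonempty reduced word of length at most $4\ell$ is a matrix other than the identity, with entries of absolute value at most $B^{4\ell}$. It therefore differs from the identity modulo $m=B^{4\ell}+2$. Take $\Gamma=SL_2(\mathbb Z/m\mathbb Z)$ and let $\sigma_z$ be the image of $g_z$. Then $|\Gamma|\le m^4$.

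Crossing the edge $v[z]=v'[z']$ from $v$ to $v'$ multiplies the group coordinate on the right by $\sigma_z\sigma_{z'}^{-1}$. Here $z\ne z'$, because the two letters lie in different alphabets. A cycle then leaves $v'$ through a letter other than $z'$. A cycle of length $n\le2\ell$, including a pair of parallel edges, would thus give a reduced word of length $2n\le4\ell$ equal to the identity in $\Gamma$. This is impossible. ∎

**Proof of Lemma 3.** We express $\chi$ through the matrix of the Ihara–Bass formula, also known as the Bethe Hessian; see [14].

Put $u=\theta^{-1/2}<1$. Choose $\kappa\in(0,1)$ so small that $q:=\Delta^\kappa u^{(1-\kappa)/2}<1$, and let $C_0=1/(1-q)$. We may assume $n:=|U|\ge1$. The hypothesis on $U$ says that $n^{1/\ell}\le u^{-1/2}$.

Let $A_k$ be the symmetric matrix that counts non-backtracking walks of length $k$ in $G[U]$. Its row sums are at most $\Delta^k$. By the girth assumption, a non-backtracking walk of given length at most $\ell$ is determined by its endpoints. Cutting a walk into $\lceil k/\ell\rceil$ pieces shows that the row sums are also at most $n^{\lceil k/\ell\rceil}\le nu^{-k/2}$. The spectral norm therefore satisfies

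$$u^k\|A_k\|\le\min(\Delta^k,\,nu^{k/2})\le(\Delta^k)^\kappa(nu^{k/2})^{1-\kappa}=n^{1-\kappa}q^k.$$

Hence $P(r)=\sum_{k\ge0}r^kA_k$ converges for $0\le r\le u$, and $\|P(u)\|\le C_0n^{1-\kappa}$.

Let $\Lambda$ be the diagonal matrix of degrees in $G[U]$. Adding a first step to a walk and subtracting the walks that backtrack gives

$$A_2=A_1^2-\Lambda,\qquad A_{k+1}=A_1A_k-(\Lambda-I)A_{k-1}\quad(k\ge2).$$

With $Q(r)=I-rA_1+r^2(\Lambda-I)$, these relations read $Q(r)P(r)=(1-r^2)I$. The symmetric matrix $Q(r)$ is thus invertible on $[0,u]$. As $Q(0)=I$, it is positive definite on this interval, and

$$Q(u)\succeq\frac{1-u^2}{C_0n^{1-\kappa}}\,I .$$

Take $x_v=\theta^{i(v)/2}$. An edge $e$ with lower node $v$ and upper node $v'$ has $x_v^2=\theta^{i(e)}$ and $ux_{v'}=x_v$. Therefore

$$x^\top Q(u)x=(1-u^2)\sum_vx_v^2+\sum_{e=vv'}\big(u^2x_v^2+u^2x_{v'}^2-2ux_vx_{v'}\big)=(1-u^2)\,\chi(U).$$

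Since $\|x\|_2^2\ge n$, we obtain $\chi(U)\ge n^\kappa/C_0$. ∎

## Appendix B. Analysis of the Construction

### B.1 Proof of Proposition 1

*Lower bounds on $\delta$.* Let $Y$ be a set of tokens and $v$ a node. Every token $(v[b],\tau)$ of $Y$ forces $\rho(Y_{v,\tau})\ge\rho(S_b)$. The tokens of $Y$ on $v[a]$ contribute an independent subset to each $Y_{v,\tau}$, since $I_a$ is independent. It follows that

$$\eta(e)n_e(Y)\le f_v(Y)\ \text{ if }e=v[b],\qquad \theta\,\eta(e)n_e(Y)\le f_v(Y)\ \text{ if }e=v[a]. \tag{8}$$

Put $m(v)=f_v(Y)/\theta^{i(v)}$. This vanishes outside $\operatorname{supp}Y$. It is at least $1$ on $\operatorname{supp}Y$, because $M$ is loopless and $\eta(v)\ge\theta^{i(v)-1}$. By Eq. (8), an internal link $e$ with end nodes $v,v'$ satisfies

$$\eta(e)n_e(Y)\le\theta^{i(e)}\min(m(v),m(v')).$$

Substituting in Eq. (3) and integrating over level sets gives

$$\delta(Y)\ge\sum_v\theta^{i(v)}m(v)-\sum_{e=vv'}\theta^{i(e)}\min(m(v),m(v'))=\int_0^\infty\chi(\{v:m(v)>r\})\,dr.$$

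Suppose that $|\operatorname{supp}Y|\le2N$. Then Lemma 3 applies to every level set. These sets equal $\operatorname{supp}Y$ for $r<1$, and are nonempty for $r<\max_vm(v)$. Hence

$$\delta(Y)\ge\frac{|\operatorname{supp}Y|^\kappa}{C_0},\qquad\delta(Y)\ge\frac{\max_vm(v)}{C_0}. \tag{9}$$

*$F$ is a polymatroid.* It is nondecreasing by Eq. (4). It is nonnegative by Eq. (9), and $F(\emptyset)=0$ because $\delta(\emptyset)=0$.

Let $A,A'\subseteq V$. If $F(A)=R$, then $F(A\cup A')=F(A)$ and $F(A\cap A')\le F(A')$, which gives the submodular inequality. The case $F(A')=R$ is the same.

Otherwise, let $Y$ and $Y'$ attain the inner minimum in Eq. (4) for $A$ and $A'$. As $\delta(Y)$ and $\delta(Y')$ are less than $R$, Eq. (9) shows that each support has fewer than $(C_0R)^{1/\kappa}\le N$ nodes. So $Y\cup Y'$ is admissible for $A\cup A'$, and $Y\cap Y'$ is admissible for $A\cap A'$. Therefore

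$$F(A\cup A')+F(A\cap A')\le\delta(Y\cup Y')+\delta(Y\cap Y')\le\delta(Y)+\delta(Y')=F(A)+F(A').$$

*Links of level $0$.* Here $\eta(e)=1$, and $V_e$ consists of the $|T(e)|\le R$ tokens on $e$. If $Y\supseteq V_e$, Eq. (8) gives $m(v)\ge|T(e)|$ at the upper node $v$ of $e$. By Eq. (9), $F(V_e)\ge|T(e)|/C_0$.

*Links of level $d$.* Such a link $e$ carries one token. Let $Y\supseteq V_e$ be the set of its descendants. Its support has at most $1+|\mathcal A|+\dots+|\mathcal A|^{d-1}\le\Delta^d$ nodes, so $Y$ is admissible.

A token $(v[a],(y,\tau))$ lies in $Y$ only if $(v[b],\tau)\in Y$ for some $b$ with $y\in S_b$. Thus $Y_{v,\tau}$ is the union of the sets $S_b$ with $(v[b],\tau)\in Y$. Subadditivity of $\rho$ gives

$$f_v(Y)\le\sum_b\eta(v[b])\,n_{v[b]}(Y).$$

When we sum over $v$, each link of level at least $1$ appears once. The internal links cancel in Eq. (3), leaving $\delta(Y)\le\eta(e)$. ∎

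### B.2 Proof of Proposition 2

Fix a node $v$ of level $i$. For $y\in E$, let $V_{v,y}$ be the set of variables that descend from a token of the form $(v[a],(y,\tau))$. Passing to a child only adds an entry on the left of the tuple. Every variable of $V_{v,y}$ therefore has $y$ as the $i$-th entry of its tuple, and the sets $V_{v,y}$ are pairwise disjoint. By the definition of children,

$$V_{v[a]}\subseteq\bigcup_{y\in I_a}V_{v,y},\qquad V_{v[b]}=\bigcup_{y\in S_b}V_{v,y}.$$

Tie $H$ along these sets and apply Eq. (2). Since $H$ is nondecreasing,

$$\sum_a\alpha_aH(V_{v[a]})\le\sum_b\beta_bH(V_{v[b]}).$$

Multiply by $\pi(v)$ and sum over the nodes of level $i$. Each link of level $i-1$ occurs once on the left, and each link of level $i$ occurs once on the right. This gives $L_{i-1}(H)\le L_i(H)$ for $i=1,\dots,d$. ∎

### B.3 Proofs of Lemma 1 and Theorem 1

We use a classical fact [15]. Given an integer-valued polymatroid $P$ on $V$, take disjoint sets $X_j$ with $|X_j|=P(\{j\})$, and write $X_J=\bigcup_{j\in J}X_j$. Then

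$$A\mapsto\min_{J\subseteq V}\big(P(J)+|A\setminus X_J|\big)$$

is the rank function of a loopless matroid on $X_V$, and its value at $X_J$ is $P(J)$. We call this matroid the *expansion* of $P$. Tying it along the sets $X_j$ returns $P$.

**Proof of Lemma 1.** The closures of the cones $\mathcal F(V)$ form a stable family, since tying is a linear map. Polymatroids on a given set form a rational polyhedral cone. As $\mathcal F$ is not dense, some integer-valued polymatroid therefore lies outside its closure. Let $M$ be the expansion of this polymatroid. By stability, $\rho$ lies outside the closure of $\mathcal F(E)$.

Some linear form is then nonnegative on $\mathcal F(E)$ and negative at $\rho$. Write it as an inequality with nonnegative coefficients on both sides. Replace each set on the left by a maximal independent subset. This keeps the inequality valid, by monotonicity, and leaves its value at $\rho$ unchanged. Finally, add a small positive multiple of $H(E)$ on the right, so that the denominator of $\gamma$ is positive. ∎

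**Proof of Theorem 1.** Fix a pair $(M,\theta)$, and let $k$ be the denominator of $\theta$. The function $k^dF$ is an integer-valued polymatroid. Its expansion has at most

$$k^dR\,|V|=k^d|E|^d\,|\Gamma|\Big(\sum_a|I_a|\Big)^d\le C^d$$

elements, for a constant $C=C(M,\theta)\ge2$.

Enumerate the countably many pairs $(M,\theta)$. For each of the first $\lfloor\sqrt p\rfloor$ pairs, take this expansion with $d=\lfloor\log_C\sqrt p\rfloor$, omitting it if $d=0$. Their direct sum has at most $p$ elements. Add coloops to reach $p$ elements, and let $F_p$ be the resulting rank function.

Now let $\mathcal F$ be stable and not dense. Take $M$ and $\gamma$ from Lemma 1, and a rational $\theta\in(1,\gamma)$. For large $p$, the pair $(M,\theta)$ contributes a summand, so $k^dF$ is obtained from $F_p$ by tying. The same tying sends any $H\in\mathcal F(\{1,\dots,p\})$ into $\mathcal F(V)$ and does not increase distortion. By Eq. (6),

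$$D(F_p,H)\ge(\gamma/\theta)^{\lfloor\log_C\sqrt p\rfloor}/C_0 .$$

The theorem follows for any positive $c<\log(\gamma/\theta)/(2\log C)$. ∎

## Appendix C. Proofs for the Applications

**Proof of Lemma 4.** Item 1 is the theorem of Zhang and Yeung [5].

For item 2, write $\mathsf I(x;y|z)=h(xz)+h(yz)-h(z)-h(xyz)$, omitting $z$ when it is empty. These quantities are nonnegative for every polymatroid. The right side of Eq. (7) minus the left side equals

$$\big[\mathsf I(3;4|1)+\mathsf I(3;4|2)+\mathsf I(1;2)-\mathsf I(3;4)\big]+\mathsf I(3;4|1)+\mathsf I(1;3|4)+\mathsf I(1;4|3).$$

Ingleton's inequality [16] states that the bracket is nonnegative for subspaces over any field. Rank functions of algebraic matroids are limits of entropy functions [17].

For item 3, each of the four indices has the same total coefficient on both sides of Eq. (7). An information inequality with this property also holds for differential entropies [18], and it is unaffected by additive set functions. Up to an additive set function, $\frac12\log\det(I+Q_{AA})$ is the differential entropy of a Gaussian vector. Next, $\operatorname{tr}(Q_{AA}^{\,q})$ is a fixed positive multiple of $\int_0^\infty\log\det(I+Q_{AA}/r)\,r^{q-1}dr$, and $\mathcal Z(V)$ is a closed convex cone.

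For item 4, monotonicity gives $C(A)=\min_{A'\supseteq A}C(A')$. So $C(A)$ is the value of a maximum flow from $A\cup\{s\}$ to $t$. Replace infinite capacities by large finite ones. If the capacities are integers, split the arcs into parallel unit arcs. Then $C(A)$ is the rank, in a gammoid, of the set of arcs with tail in $A\cup\{s\}$. Gammoids are representable over all sufficiently large fields [19]. Hence

$$C(A)=\dim\Big(W_s+\sum_{j\in A}W_j\Big)$$

for suitable subspaces, and $C(A)-C(\emptyset)$ is a subspace rank function in the quotient by $W_s$. Real capacities follow by scaling and continuity. ∎

**Proof of Proposition 3.** Suppose that a stable family satisfies $\sum_A\mu_AH(A)\le\sum_A\nu_AH(A)$ on a set $E$, with $\mu,\nu\ge0$. Applying this inequality to one coordinate at a time shows that, on $E^d$,

$$\sum\mu_{A_1}\cdots\mu_{A_d}\,H(A_1\times\dots\times A_d)\le\sum\nu_{A_1}\cdots\nu_{A_d}\,H(A_1\times\dots\times A_d). \tag{10}$$

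*Item 1.* Group functions form a stable family. On $E=\{1,2,3\}$ they satisfy

$$H(12)+H(13)+H(23)\le H(1)+H(2)+H(3)+H(123),$$

as one checks for a single group of each size.

Let $V=E^d$, and write $j\sim r$ if $j,r\in E^d$ differ in every coordinate. For $k=0,\dots,d$, create vertices $x_{j,k}$ and $y_{r,k}$, with the following arcs:

- $j\to x_{j,k}$, of capacity $2^{k/2}$;
- $x_{j,k}\to y_{r,k}$ for $j\sim r$, of infinite capacity;
- $y_{r,k}\to t$, of capacity $2^{-k/2}$.

Let $\Phi(A)$ be the value of a maximum flow from $A$ to $t$. No arc enters $V$, so $\Phi$ is a network function.

Let $A$ be a nonempty product set and $\mathcal N(A)$ its set of neighbors for $\sim$. Some probability distribution on adjacent pairs has uniform marginals on $A$ and $\mathcal N(A)$. For $d=1$ this is clear if $|A|$ is $1$ or $3$. If $|A|=2$, each element sends two thirds of its mass to its private neighbor and one third to the common neighbor. For general $d$, take products.

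The flow through the $k$-th part of the network therefore has value $\min(2^{k/2}|A|,\,2^{-k/2}|\mathcal N(A)|)$. Writing $|\mathcal N(A)|/|A|=2^\xi$ with $\xi\in[0,d]$, we get

$$\Phi(A)=\sqrt{|A|\,|\mathcal N(A)|}\ \sum_{k=0}^d2^{-|k-\xi|/2}.$$

The sum lies in $[2^{-1/4},7]$. The square root is multiplicative over coordinates, with factors $\sqrt2$, $\sqrt6$ and $3$ for sets of sizes $1$, $2$ and $3$. By Eq. (10), every group function $H$ satisfies

$$D(\Phi,H)\ge\frac{2^{-1/4}}7\Big(\frac{3\sqrt6}{3\sqrt2+3}\Big)^d\ge\frac{p^{0.013}}9 .$$

*Item 2.* There is a linear inequality on the ranks of seven subspaces that holds over finite fields of odd characteristic and fails for the Fano matroid [10]. By the proof of Lemma 4, it holds for every tying of a network function, so network functions satisfy the corresponding Eq. (10).

Represent the Fano matroid by vectors $v_1,\dots,v_7$ over $\mathbb F_2$, and consider the $7^d$ vectors $v_{j_1}\otimes\dots\otimes v_{j_d}$. Their rank function is multiplicative on product sets. It thus violates Eq. (10) by a factor $\gamma^d$, for a fixed $\gamma>1$. ∎
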